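# ON THE EFFICIENT ESTIMATION OF JUMP POINTS WHEN THE ERRORS ARE MERELY STATIONARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression curve has a known number of jumps of fixed size. Its errors are strictly stationary, and no moment, density, mixing or ergodicity condition is imposed. If the curve is continuous between the jumps, a diagnostic that needs no choice of bandwidth or threshold locates them at the optimal rate $n^{-1}$. If it is Hölder continuous between the jumps, a randomized second step recovers in total variation the posterior distribution of an oracle who knows the trend, the jump sizes and the entire law of the error process. This yields the exact local asymptotic minimax risk, for bounded monotone losses measured in design points, and confidence sets with asymptotically exact coverage and length $O_p(n^{-1})$. The rate also holds for arbitrary changes of law between stationary ergodic regimes, and so does efficiency when the regimes are independent. The results apply to each fixed error law. We show that they cannot be uniform in that law, that the number of jumps cannot be estimated consistently, and that continuity of the trend is not enough for efficiency.

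*Key words and phrases:* Adaptive estimation, change point, confidence set, diagnostic, discontinuity, ergodic theorem, nonparametric regression, stationary process.

## 1. Introduction

A record that is searched for abrupt changes is usually a time series. It drifts, its errors are dependent, and little is known about either feature. Gijbels, Hall and Kneip (1999) asked how accurately a jump in a smooth curve can be located. For independent errors with slightly more than two moments they obtained the optimal rate $n^{-1}$, by following a kernel diagnostic with local least squares. They also observed that the limiting error depends on the error distribution in a complicated way.

Two questions remain. How much must be assumed about the errors for the rate $n^{-1}$ to be available? And how much accuracy is lost because their law is unknown? We show that strict stationarity is sufficient for the rate, provided the number of jumps is known and the trend is continuous. If the trend is Hölder continuous then asymptotically nothing is lost. One procedure does as well, for every stationary error process, as a statistician who is told the trend, the jump sizes and all the finite-dimensional distributions of the errors.

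Each question meets an obstacle. A trend forces one to work in windows of length $o(n)$, and the ergodic theorem does not control all such windows at once. We therefore never select a bandwidth. Gijbels *et al.* advise looking for points where their diagnostic stays large over a range of bandwidths. We build a statistic on that advice, rewarding a point for the width of the range over which averages on its left and right stay apart. A false candidate is then refuted at a bandwidth determined by its distance from a true jump, and at that bandwidth the ergodic theorem does apply.

The second obstacle is more serious. The usual route to efficiency is to estimate a likelihood ratio and substitute it into the optimal rule. But no density estimator is consistent for all ergodic processes (Adams and Nobel (1998)), and neither is any classification rule (Nobel (1999)). We do not attempt to estimate the likelihood. We plant artificial jumps in a neighbouring stretch of the record, and see which of them reproduce the pattern observed at the real jump. That stretch may be quite unrepresentative of the error law. However, if its length and position are suitably randomized then the real jump looks like a typical artificial one, and this turns out to be enough.

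For independent errors, the rate $n^{-1}$ in smooth regression was also obtained by Loader (1996) and Müller and Song (1997), and interval estimates were studied by Gijbels *et al.* (2004). For independent data without a trend, likelihood inference goes back to Hinkley (1970) and Cobb (1978), and Dümbgen (1991) treated general changes of distribution. The closest predecessor of our efficiency theorem is that of Ritov (1990), who estimated a change point efficiently between two independent random samples from unknown distributions.

For dependent data without a trend, Lavielle and Moulines (2000) and Ben Hariz *et al.* (2007) obtained the rate $n^{-1}$ under polynomial bounds on variances of sums or on correlations. These bounds allow long memory. Chan *et al.* (2021) proved asymptotic minimaxity of a Bayes-type estimator in time series models under $\alpha$-mixing. For arbitrary stationary ergodic regimes, Ryabko and Ryabko (2010) and Khaleghi and Ryabko (2016) located changes to within $o(n)$ observations. Theorem 2.1 below reduces this to $O_p(1)$ observations and permits a trend. For independent regimes, Theorem 2.2 attains the best possible limiting risk.

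Several of our tools have a history. Comparing regimes through a countable family of features follows Ryabko and Ryabko (2010). Pattern matching is the basis of universal prediction for stationary sequences (Ornstein (1978); Morvai *et al.* (1996)). That adjacent blocks of random dyadic length resemble one another is the principle behind the prediction methods of Drucker (2013) and Qiao and Valiant (2019). The harmonic weights with which we estimate the size of a jump come from the theory of conjugate Fourier series (Lukács (1920)).

The methods and theorems are presented in Section 2, and all proofs in Section 3.

## 2. Methodology

### 2.1 *Introduction and summary*

Let $X_1<\cdots<X_n$ be design points in $[0,1]$, and let $0<x_1<\cdots<x_k<1$. In the *shift model* we observe

$$Y_i=g(X_i)+\epsilon_i,\qquad g(x)=g_0(x)+\sum_{j=1}^k\delta_jI(x>x_j),\tag{2.1}$$

where each $\delta_j\neq0$ and $(\epsilon_i)_{i\in\mathbb Z}$ is any strictly stationary real sequence. Put $\tau_j=\#\{i:X_i\le x_j\}$, $\tau_0=0$ and $\tau_{k+1}=n$.

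We treat at the same time the *regime model*,

$$Y_i=g_0(X_i)+\epsilon_i^{(j)},\qquad \tau_j<i\le\tau_{j+1},\quad 0\le j\le k.\tag{2.2}$$

Here each sequence $\epsilon^{(j)}$ is stationary and ergodic, and consecutive sequences have different laws. Their one-dimensional marginals may coincide. We use the notation of (2.2) for the shift model too, with $\epsilon_i^{(j)}=\epsilon_i+\delta_1+\cdots+\delta_j$, but do not assume ergodicity there. Throughout, $Y_i=0$ for $i$ outside $\{1,\dots,n\}$.

Subsection 2.2 defines the diagnostic and Subsection 2.3 the second step. Their properties are stated in Subsection 2.4. Subsection 2.5 describes what cannot be achieved.

### 2.2 *Diagnostic*

Let $z=(z_1,\dots,z_n)$ have entries in $[0,1]$. For $1\le m\le\min(t,n-t)$ define

$$A_m^+(t)=m^{-1}\sum_{l=1}^m z_{t+l},\qquad A_m^-(t)=m^{-1}\sum_{l=1}^m z_{t+1-l}.$$

For regular design, $A_m^+-A_m^-$ is $h$ times the diagnostic $D_1$ of Gijbels *et al.* (1999), computed from $z$ with the triangular kernel and $h=m/n$. Let $\Gamma_m(t)$ be the distance between the two intervals

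$$\Big[\min_{l\le m}A_l^-(t),\ \max_{l\le m}A_l^-(t)\Big]\quad\text{and}\quad\Big[\min_{l\le m}A_l^+(t),\ \max_{l\le m}A_l^+(t)\Big],$$

which is zero if they meet, and put

$$\Phi(t;z)=\max_m\,(m/n)\,\Gamma_m(t).$$

Write $\psi(y)=\frac12+\pi^{-1}\arctan y$. Enumerate the nonconstant monomials $\psi(y_1)^{a_1}\cdots\psi(y_d)^{a_d}$ as $\psi_1,\psi_2,\dots$, with $\psi_1=\psi(y_1)$. Their expectations determine the law of a stationary sequence, because moments determine a distribution on a cube. Our diagnostic is

$$\Phi(t)=\max_{r\le n}\,r^{-1}\Phi(t;z^{(r)}),\qquad z_i^{(r)}=\psi_r(Y_i,Y_{i+1},\dots).\tag{2.3}$$

In the shift model the term $r=1$ may be used alone.

Select a maximizer of $\Phi$, delete all points within $n^{1/2}$ of it, and repeat until $k$ points have been selected. Call these $\tilde\tau_1<\cdots<\tilde\tau_k$, and let $\tilde x_j$ be the midpoint of $X_{\tilde\tau_j}$ and $X_{\tilde\tau_j+1}$.

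### 2.3 *Enhancement of the diagnostic*

Each jump is now treated separately. Fix $j$ and write $\tau=\tau_j$, $T=\tilde\tau_j$ and $R=\lceil(\log n)^{1/4}\rceil$. We suppose it known which of the two models applies. The random choices below are made independently, apart from the stated dependence on $w$.

Step 1. *Jump size.* In the shift model, let $\hat\delta$ be the unique root $u$ of

$$\sum_{1\le l\le n^{1/2}}(l-\tfrac12)^{-1}\{\psi(Y_{T+l}-u)-\psi(Y_{T+1-l})\}=0.\tag{2.4}$$

Step 2. *Window.* Draw $t_0$ uniformly from $\{T-R,\dots,T-1\}$. The *real window* is $(Y_{t_0+1},\dots,Y_{t_0+R})$.

Step 3. *Training blocks.* Draw $w$ uniformly from the powers of two in $[n^{1/4},n^{1/2}]$, and then $G$ and $G'$ uniformly from $\{1,\dots,w\}$. Put

$$\mathcal B^-=\{t_0-G-w+1,\dots,t_0-G\},\qquad \mathcal B^+=\{t_0+G',\dots,t_0+G'+w-1\}.$$

Step 4. *Imitations.* An *imitation with label* $v\in\{1,\dots,R\}$ is a vector $(y_1,\dots,y_R)$ of the following form. In the shift model there is one for each $s\in\mathcal B^-$, given by $y_i=Y_{s+i}+\hat\delta I(i>v)$. In the regime model there is one for each $(s,s')\in\mathcal B^-\times\mathcal B^+$, given by $y_i=Y_{s+i}$ for $i\le v$ and $y_i=Y_{s'+i}$ for $i>v$.

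Step 5. *Matching.* Draw $U_1,\dots,U_R$ uniformly from $(0,1)$, and define the *code* of a vector $y$ to be

$$\kappa(y)=\big(\lfloor R\psi(y_i)+U_i\rfloor\big)_{1\le i\le R}\in\{0,\dots,R\}^R.$$

Sample $N=\lceil R^{1/2}\rceil$ times, with replacement, from the imitations that have the same code as the real window, and record their labels. If there is no such imitation, sample the labels uniformly. Let $\hat\pi(t_0+v)$ be the proportion of recorded labels equal to $v$.

The output is a probability distribution $\hat\pi$ on the integers. Given a bounded, nondecreasing loss function $\ell\ge0$, let $\hat\tau$ be the smallest minimizer of $\sum_t\ell(|a-t|)\hat\pi(t)$ over $a\in\{t_0+1,\dots,t_0+R\}$.

Given $0<\alpha<1$, form a set $\hat{\mathcal C}$ by taking points in decreasing order of $\hat\pi$, with ties broken from the left, until their mass reaches $1-\alpha$. Retain the last point with the probability that makes the mean mass exactly $1-\alpha$. The corresponding confidence set for $x_j$ is the union of the intervals $[X_t,X_{t+1})$ over $t\in\hat{\mathcal C}$.

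### 2.4 *Theoretical results*

We refer to the following assumptions as (C$_1$). Either the shift model or the regime model holds, with $k\ge1$ known and $g_0$ continuous on $[0,1]$. The trend, the jump points, the jump sizes and the laws of the error sequences do not depend on $n$. Either $X_i=i/n$, or the design is an ordered random sample, independent of the errors, from a density bounded away from zero on $[0,1]$. No restriction is placed on dependence between regimes.

**THEOREM 2.1.** *Under* (C$_1$), *for each $1\le j\le k$,*

$$\tilde\tau_j-\tau_j=O_p(1)\qquad\text{and}\qquad\tilde x_j-x_j=O_p(n^{-1}).$$

Convergence in the ergodic theorem can be arbitrarily slow, so it may seem surprising that any rate is available. Slow convergence affects the tails of the estimation error, but not its order in $n$.

For efficiency we ask in addition that $g_0$ be Hölder continuous, with any unknown positive exponent, and that in the regime model the sequences $\epsilon^{(0)},\dots,\epsilon^{(k)}$ be independent. We refer to this as (C$_2$).

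We now define the oracle. Fix $j$, and put $\xi_i=g_0(x_j)+\epsilon^{(j-1)}_i$ and $\zeta_i=g_0(x_j)+\epsilon_i^{(j)}$. Under (C$_2$) these sequences are jointly stationary. Let $Z^t$ be the doubly infinite sequence

$$Z_i^t=\xi_i\quad(i\le t),\qquad Z_i^t=\zeta_i\quad(i>t).$$

Let $P_t$ be its law, and $f_t$ the density of $P_t$ with respect to $\sum_s2^{-|s|}P_s$. These densities always exist, although the $P_t$ may be mutually singular. Define

$$p(t\mid z)=\frac{f_t(z)}{\sum_{s\in\mathbb Z}f_s(z)},\qquad \rho(\ell)=E\Big\{\inf_{a\in\mathbb Z}\sum_t\ell(|a-t|)\,p(t\mid Z^0)\Big\}.\tag{2.5}$$

Thus $p(\cdot\mid Z^\tau)$ is the posterior distribution, under a flat prior, of someone who knows everything except $\tau$ and sees an infinitely long record. For independent errors with a positive density it is the normalized exponential of a two-sided random walk of log likelihood ratios.

**THEOREM 2.2.** *Under* (C$_1$) *and* (C$_2$), *the denominator in* (2.5) *is finite almost surely under each $P_t$, and*

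(a) $\sum_t|\hat\pi(t)-p(t\mid Z^\tau)|\to0$ *in probability;*

(b) $E\,\ell(|\hat\tau-\tau|)\to\rho(\ell)$ *for each bounded, nondecreasing $\ell\ge0$;*

(c) $P(\tau\in\hat{\mathcal C})\to1-\alpha$, *and all points of $\hat{\mathcal C}$ lie within $O_p(1)$ of $\tau$.*

*The same is true if the jump is displaced by any fixed number of design points.*

The confidence set for $x_j$ therefore has asymptotically exact coverage and length $O_p(n^{-1})$. The next result shows that the constant in (b) cannot be reduced. Write $E_u$ for expectation when $\tau$ is replaced by $\tau+u$.

**THEOREM 2.3.** *Assume* (C$_1$) *and* (C$_2$), *and let $\ell$ be as above. Let $\check\tau$ be any estimator, which may be randomized and may depend on $g_0$, the jump sizes, the other jump points and the laws of the errors. Then*

$$\lim_{K\to\infty}\liminf_{n\to\infty}\max_{|u|\le K}E_u\,\ell(|\check\tau-\tau-u|)\ge\rho(\ell).$$

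*Equality holds for $\check\tau=\hat\tau$.*

For example, take $\ell(u)=I(u>0)$. Then $\hat\tau$ identifies the correct pair of design points with the same limiting probability as the oracle. Whatever information lies in the shape of the error distribution, or in nonlinear or long-range dependence, is used automatically.

### 2.5 *Limits to performance*

The theorems above are asymptotic. The window length $R$ grows very slowly, and the second step should be read as a proof of attainability; we make no claim about its behaviour in small samples. Three other restrictions are inherent in the problem.

**THEOREM 2.4.** *Consider the shift model with $X_i=i/n$.*

(a) *No sequence of tests has, for every stationary error law, rejection probability tending to $0$ when $g\equiv0$, and to $1$ whenever $g$ is linear apart from one jump.*

(b) *For every $n$, every $\delta>0$ and every estimator $\check x$, there are a curve that is linear apart from one jump of size $\delta$, and a stationary error sequence bounded by $\delta$, such that $P(|\check x-x_1|>\frac14)\ge\frac18$.*

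(c) *There are a jump size and a law of independent, identically distributed errors for which $\rho(\ell)=0$ when $\ell(u)=I(u>0)$, but no estimator satisfies $P(\check\tau=\tau_1)\to1$ for all continuous $g_0$ and all $x_1$.*

Gijbels *et al.* (1999) left open the choice of a threshold for determining $k$. Part (a) shows that under stationarity alone no choice can succeed; compare Ryabko (2010). The order in which our diagnostic selects points does not involve $k$, however. By Theorem 2.1, with probability tending to one it lists the jumps before anything else. Part (b) rules out uniformity in the error law. Part (c) shows that continuity of the trend, which is sufficient for the rate, is insufficient for efficiency.

## 3. Technical arguments

We write $C$ for positive constants, and $\|\cdot\|_1$ and $\|\cdot\|_2$ for the usual norms on sequences. The shift is $(\theta^tz)_i=z_{i+t}$.

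For either type of design, almost surely, the ratios $\tau_j/n$ converge to distinct limits in $(0,1)$, and for large $n$

$$|X_i-X_{i'}|\le C(|i-i'|/n+n^{-1/3}),\qquad |X_{\tau_j}-x_j|\le Cn^{-1/3}.\tag{3.1}$$

For random design this follows from the Dvoretzky–Kiefer–Wolfowitz inequality. We condition on the design and, in statements about indices, use only these properties. They are unaffected by a bounded displacement of $\tau_j$. Unconditional statements follow by bounded convergence and Fatou's lemma.

### 3.1 *Proof of Theorem* 2.1

For later use we allow the numbers $\psi(Y_i)$ to be replaced by any random variables in $(0,1)$ that differ from them by at most a deterministic $o(1)$. In Steps 1–3 we fix $r$ and write $z=z^{(r)}$.

Step 1. *Behaviour of averages.* For real $u$, the sequence

$$z_i^{j,u}=\psi_r(u+\epsilon_i^{(j)},u+\epsilon_{i+1}^{(j)},\dots)$$

is bounded and stationary. By Birkhoff's theorem its forward and backward averages converge almost surely to the same shift-invariant random variable $b^{j,u}$. Since $\psi_r$ is Lipschitz,

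$$|z_i-z_i^{j,u}|\le C|g_0(X_i)-u|+o(1)\tag{3.2}$$

uniformly in $\tau_j<i\le\tau_{j+1}$, apart from a bounded number of indices at the right-hand end.

Put $b_j^-=b^{j-1,g_0(x_j)}$ and $b_j^+=b^{j,g_0(x_j)}$. Consider the averages of $z^{j,u}$ over $m\ge K$ terms running forwards, or backwards, from a given index. Their largest deviation from $b^{j,u}$ has a distribution that does not depend on that index, and it tends to zero as $K\to\infty$. With (3.2) and continuity of $g_0$, this shows that for any $\eta,\alpha>0$ there are $K\geq1$ and $h>0$ such that, for large $n$,

$$P\{|A_m^\pm(\tau_j)-b_j^\pm|\le\eta\ \text{ for all }K\le m\le hn\text{ and }1\le j\le k\}\ge1-\alpha.\tag{3.3}$$

We may take $h$ as small as we please.

Birkhoff's theorem also gives $\max_{t\le n}|\sum_{i=1}^t(z_i^{j,u}-b^{j,u})|=o(n)$ almost surely. Apply this to each $u$ in a sufficiently fine finite net of the range of $g_0$, and use (3.2). We find that for any $\eta>0$ and all sufficiently small $h'>0$, with $l=\lfloor h'n\rfloor$,

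$$P\Big\{|A_l^+(t)-A_l^-(t)|\le\eta\ \text{ whenever }\min_{0\le j\le k+1}|t-\tau_j|\ge l\Big\}\to1.\tag{3.4}$$

Step 2. *A peak near each jump.* Suppose $b_j^+\neq b_j^-$ almost surely. Given $\alpha$, choose $\eta\in(0,1)$ so that $|b_j^+-b_j^-|\ge4\eta$ with probability at least $1-\alpha$, and then choose $K$ and $h$ as in (3.3). We work on the intersection of the two events. Replacing $z$ by $1-z$ if necessary, assume $b_j^+>b_j^-$.

Write $\tau=\tau_j$, $H=\lfloor hn\rfloor$ and $\bar b=\frac12(b_j^++b_j^-)$. Define $S$ by $S(\tau)=0$ and $S(t)-S(t-1)=z_t-\bar b$. Then $S(t)\ge\eta|t-\tau|$ for $K\le|t-\tau|\le H$, and so

$$S(t)\ge\eta|t-\tau|-2K\qquad\text{for }|t-\tau|\le H.$$

The greatest convex minorant $\underline S$ of $S$ on this range obeys the same lower bound, and $\underline S(\tau)\le0$. With $K'=\lceil4K/\eta\rceil$ we have $\underline S(\tau\pm K')\ge\eta K'/2$. The slope of $\underline S$ therefore increases by at least $\eta$ between $\tau-K'$ and $\tau+K'$. At some integer $t$ with $|t-\tau|<K'$ it increases by at least $\eta/(2K')$.

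At that point $\underline S(t)=S(t)$. Hence for all $l\le H/2$, and large $n$, $A_l^+(t)-\bar b$ is at least the right-hand slope of $\underline S$ at $t$, and $A_l^-(t)-\bar b$ is at most the left-hand slope. Thus $\Gamma_{\lfloor H/2\rfloor}(t)\ge\eta/(2K')$, and

$$P\Big\{\max_{|t-\tau_j|<K'}\Phi(t;z)\ge h\eta/(5K')\Big\}\ge1-2\alpha\tag{3.5}$$

for large $n$.

Step 3. *No peak elsewhere.* Let $d(t)=\min_{1\le j\le k}|t-\tau_j|$. We show that for every $\eta>0$,

$$\lim_{K\to\infty}\limsup_{n\to\infty}P\Big\{\max_{d(t)>2K}\Phi(t;z)>12\eta\Big\}=0.\tag{3.6}$$

This does not require $b_j^+\ne b_j^-$. Work on the events in (3.3) and (3.4), with $h\le\eta$ and $h'\le h/2$. Since $\Gamma_m\le1$, only values $m>\eta n$ matter. For such $m$ it suffices to find one $l\le m$ with $|A_l^+(t)-A_l^-(t)|\le12\eta$.

If $d=d(t)>hn/2$, then $l=\lfloor h'n\rfloor$ will do, by (3.4). If $2K<d\le hn/2$, take $l=\lfloor d/2\rfloor\ge d/3$. Let $W(i)$ be the sum of the $i$ terms of $z$ adjacent to the nearest $\tau_j$, on the same side as $t$, each centred at the appropriate $b_j^\pm$. By (3.3), $|W(i)|\le\eta i$ for $i=d-l$, $d$ and $d+l$. Therefore

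$$|A_l^+(t)-A_l^-(t)|=l^{-1}|W(d+l)-2W(d)+W(d-l)|\le4\eta d/l\le12\eta.$$

This proves (3.6).

Step 4. *Completion.* Terms with $r>1/\eta$ contribute less than $\eta$ to (2.3), so (3.6) holds for $\Phi(t)$ itself.

For each $j$, the hypothesis of Step 2 holds for some $r$. In the regime model this is because the $b_j^\pm$ are expectations of $\psi_r$ under two different laws. In the shift model take $r=1$. Then $b_j^+-b_j^-$ is a conditional expectation of $\psi(\xi_0+\delta_j)-\psi(\xi_0)$, which is nonzero and has the sign of $\delta_j$.

It follows that for each $\alpha>0$ there are constants $c>0$ and $K$ such that, with probability at least $1-\alpha$ for large $n$, the diagnostic reaches $c$ within distance $K$ of every $\tau_j$, and is less than $c$ outside these neighbourhoods. On this event the selection rule takes exactly one point from each neighbourhood. Hence $\tilde\tau_j-\tau_j=O_p(1)$. Finally, the $K+1$ design points nearest to $x_j$ on either side lie within $O_p(n^{-1})$ of it, which gives the second assertion. ∎

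### 3.2 *Proof of Theorem* 2.2

Step (i). *The oracle's distribution.* Let $V$ be uniform on $\{1,\dots,R\}$, with $V$, $(\xi,\zeta)$ and $U=(U_1,\dots,U_R)$ independent. Put $Z=Z^V$ and $c^\circ=\kappa(Z_1,\dots,Z_R)$. The conditional distribution of $V$ given $(Z,U)$ is

$$p_R(v)=f_v(Z)\Big/\sum_{s=1}^Rf_s(Z),\qquad1\le v\le R.$$

We shall prove that $p=p(\cdot\mid Z)$ is well defined, and that there are probability vectors $q_R(c^\circ)$, depending on the data only through $c^\circ$, such that as $R\to\infty$,

$$E\|p_R-p\|_1\to0,\qquad E\|q_R(c^\circ)-p\|_1\to0.\tag{3.7}$$

The function $q_R$ may depend on the unknown laws.

Decode $c^\circ$ by defining $\psi(\bar Z_i)=(c_i^\circ+1)/(R+2)$ for $1\le i\le R$, and $\bar Z_i=0$ otherwise. Then $|\psi(\bar Z_i)-\psi(Z_i)|\le2/R$ for $1\le i\le R$. Let $T'$ be the estimator of Subsection 2.2 computed from $\bar Z_1,\dots,\bar Z_R$, with $k=1$. By Subsection 3.1, $T'-V$ is tight conditionally on $V=v_R$ whenever $v_R/R$ converges in $(0,1)$. By passing to subsequences, tightness is uniform over $\eta R\le v_R\le(1-\eta)R$ for each $\eta>0$. Hence $T'-V=O_p(1)$.

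For any $K$ and $\eta$, conditioning on $(Z,U)$ gives

$$P\{p_R(V)\le\eta,\ |T'-V|\le K\}\le(2K+1)\eta.$$

So $1/p_R(V)$ is tight. Given $V=v$, this variable has the distribution of $\sum_{s=1-v}^{R-v}f_s/f_0$ under $P_0$, because $\theta^v$ is a bijection carrying each $P_{s+v}$ to $P_s$. Letting $R\to\infty$ shows that $\sum_sf_s<\infty$ almost surely under $P_0$, and likewise under each $P_t$.

Consequently $p(t\mid\cdot)$ is the density of $P_t$ with respect to the $\sigma$-finite, shift-invariant measure $\sum_sP_s$, and

$$p(s+t\mid z)=p(s\mid\theta^tz)\quad\text{almost everywhere}.\tag{3.8}$$

In particular $p(V+\cdot)$ has the distribution of $p(\cdot\mid Z^0)$. So $\beta(K)=E\sum_{|s|>K}p(V+s)$ does not depend on $R$, and it tends to zero as $K\to\infty$. Since $p_R$ is $p$ conditioned on $\{1,\dots,R\}$, the first part of (3.7) follows.

For the second part, fix $K$ and $\eta$, and let $\varphi(z)$ be $p(\cdot\mid z)$ conditioned on $\{-K,\dots,K\}$. Bounded continuous functions of finitely many coordinates are dense in $L^1$ of any finite measure on $\mathbb R^{\mathbb Z}$. After projecting onto the simplex, we obtain such a function $\tilde\varphi$, with probability vectors as values, for which

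$$\sum_{|s|\le K}\int\|\tilde\varphi-\varphi\|_1\,dP_s\le\eta.$$

Let $q(c^\circ)$ be $\tilde\varphi(\theta^{T'}\bar Z)$, translated by $T'$. On the event $|T'-V|\le K/2$ we make three replacements. Replacing $\bar Z$ by $Z$ has expected cost $o(1)$, by continuity. Replacing $\tilde\varphi$ by $\varphi$ then costs at most $\eta$, since $\theta^{V-s}Z$ has law $P_s$. What results is $p$ conditioned on an interval containing all points within $K/2$ of $V$, and replacing this by $p$ costs at most $2\beta(K/2)$. Thus

$$E\|q(c^\circ)-p\|_1\le2P(|T'-V|>K/2)+\eta+2\beta(K/2)+o(1).$$

Letting $K\to\infty$ and $\eta\to0$ sufficiently slowly completes the proof of (3.7).

Step (ii). *The jump size.* In the shift model, with $\delta=\delta_j$, we show that

$$\hat\delta-\delta=O_p(1/\log n).\tag{3.9}$$

By Theorem 2.1 it is enough to treat (2.4) with $T$ replaced by an integer $t$ at a fixed distance from $\tau$. Let $\gamma$ be a Hölder exponent of $g_0$, and put $\omega_l=(l-\frac12)^{-1}$. By (3.1),

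$$|g_0(X_i)-g_0(x_j)|\le Cn^{-\gamma/3}\qquad\text{for }|i-\tau|\le3n^{1/2}.\tag{3.10}$$

The left side of (2.4) therefore differs by $O(1)$, uniformly in $u$, from

$$M(u)=\sum_{l\le n^{1/2}}\omega_l\{\psi(\xi_{t+l}+\delta-u)-\psi(\xi_{t+1-l})\}.$$

Let $\nu$ be the spectral measure of the bounded stationary sequence $\psi(\xi_i)$. Then

$$EM(\delta)^2=4\int\Big[\sum_{l\le n^{1/2}}\omega_l\sin\{(l-\tfrac12)\lambda\}\Big]^2\nu(d\lambda)\le C,$$

because the partial sums of the Fourier series of a square wave are uniformly bounded.

Choose $B$ with $P(|\xi_0|>B)\le\eta$. By Markov's inequality, with probability at least $1-2\eta$ the indices $l$ for which $|\xi_{t+l}|\le B$ carry at least half of the total weight $\sum\omega_l$. On that event there is a constant $c>0$, depending only on $B$, such that for $0\le x\le1$,

$$M(\delta-x)\ge M(\delta)+cx\log n,\qquad M(\delta+x)\le M(\delta)-cx\log n.$$

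The left side of (2.4) is decreasing in $u$, so (3.9) follows.

Step (iii). *An idealized procedure.* Given the error sequences, $\tau-t_0$ is uniform on a translate of $\{1,\dots,R\}$ by $\tau-T$. We may therefore couple it with a variable $V$ that is uniform on $\{1,\dots,R\}$ and independent of the errors and of $(w,G,G',U)$. The two differ with probability at most $E\min(1,|T-\tau|/R)$, which tends to zero.

From now on take $t_0=\tau-V$, and move the origin of the indices to $t_0$. By stationarity, the re-indexed pair $(\xi,\zeta)$ has its original law and is independent of $(V,w,G,G',U)$. We are in the setting of Step (i), and by (3.8) the target in part (a) is $p$.

Define *ideal imitations* by replacing $Y_{s+i}$, $Y_{s'+i}$ and $\hat\delta$ by $\xi_{s+i}$, $\zeta_{s'+i}$ and $\delta$. Let $Q^\circ(c,v)$ be the proportion of them having code $c$ and label $v$. Write $Q^\circ(c)$ for the marginal and $Q^\circ(\cdot\mid c)$ for the conditional distribution, taken to be uniform if $Q^\circ(c)=0$. Let $\pi^\circ$ be the empirical distribution of $N$ independent draws from $Q^\circ(\cdot\mid c^\circ)$. Define $\hat Q$ in the same way from the actual imitations, and let $\hat c$ be the code of the real window.

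Step (iv). *The real window resembles a random imitation.* Consider any stationary sequence with values in a set of $L$ elements. Let $F_w$ and $F_w'$ be its empirical distributions on two adjacent blocks of length $w$, and let $\bar F=\frac12(F_w+F_w')$. Let $e_w\in[0,\log L]$ be the expected entropy of $F_w$. By stationarity and Pinsker's inequality,

$$e_{2w}-e_w=\tfrac12E\{\mathrm{KL}(F_w\,\|\,\bar F)+\mathrm{KL}(F_w'\,\|\,\bar F)\}\ge\tfrac18E\|F_w-F_w'\|_1^2,$$

where KL denotes Kullback–Leibler divergence. The left side telescopes. So if $w$ is independent of the sequence and uniform on $\Lambda$ consecutive powers of two, then

$$E\|F_w-F_w'\|_1\le(8\Lambda^{-1}\log L)^{1/2}.\tag{3.11}$$

Let $\mathcal H$ be the $\sigma$-field generated by $w$, $U$, $\xi'=\theta^{-G}\xi$ and, in the regime model only, $\zeta'=\theta^{G'}\zeta$. By stationarity, and by independence of the regimes, the law of these shifted sequences given $(V,w,G,G',U)$ does not depend on the conditioning variables. Hence, given $\mathcal H$, the variables $G$, $G'$ and $V$ are still independent and uniform on their ranges.

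In the coordinates of $\xi'$, the block $\mathcal B^-$ is $\{-w+1,\dots,0\}$, and the origin of the real window is $G$, which is uniform on the adjacent block $\{1,\dots,w\}$. In the coordinates of $\zeta'$, the block $\mathcal B^+$ is $\{0,\dots,w-1\}$, and the origin of the real window is uniform on $\{-w,\dots,-1\}$. Thus the ideal imitations are $\mathcal H$-measurable. Moreover the conditional distribution $Q^*$ of $(c^\circ,V)$ given $\mathcal H$ is obtained by constructing $Q^\circ$ from these adjacent blocks instead.

Fix $U$ and a label $v$. In the shift model the codes of the ideal imitations form a stationary sequence in $s$, with at most $(R+1)^R$ values. In the regime model their distribution is the product of two empirical distributions of this kind, one for the first $v$ coordinates and one for the rest. We apply (3.11), once or twice, with $\Lambda\asymp\log n\asymp R^4$. Averaging over $U$ and $v$ gives

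$$E\|Q^*-Q^\circ\|_1\le2\{8\Lambda^{-1}R\log(R+1)\}^{1/2}=O(R^{-1}).\tag{3.12}$$

Step (v). *Removing the idealization.* With probability tending to one we have $G,G'>R$ and, in the shift model, $|\hat\delta-\delta|\le\frac12R^{-3}$. The training data then lie on the correct sides of the jump, and within $3n^{1/2}$ of it. By (3.10), each imitation is then within $R^{-3}$ of its ideal version in every coordinate, and the real window is equally close to $(Z_1,\dots,Z_R)$. Call this event $\mathcal E$.

For a fixed vector $y$, let $\mathcal K(y)$ be the set of codes of vectors that are within $R^{-3}$ of $y$ in every coordinate. Each coordinate of such a code has two possible values with probability at most $2R^{-2}$, and otherwise has one. The $U_i$ are independent, so

$$E|\mathcal K(y)|\le(1+2R^{-2})^R=1+O(R^{-1}).\tag{3.13}$$

The ideal vectors are independent of $U$. In particular $P(\hat c\ne c^\circ)\to0$.

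Let $\Delta(c)$ be the proportion of ideal imitations $y$ for which $|\mathcal K(y)|>1$ and $c\in\mathcal K(y)$. This quantity is $\mathcal H$-measurable. Since $mI(m>1)\le2(m-1)$ for integers $m\ge1$, (3.13) gives $E\sum_c\Delta(c)=O(R^{-1})$. On $\mathcal E$ we have $\sum_v|\hat Q(c,v)-Q^\circ(c,v)|\le\Delta(c)$ for every $c$, and so

$$\|\hat Q(\cdot\mid c)-Q^\circ(\cdot\mid c)\|_1\le2\min\{1,\Delta(c)/Q^\circ(c)\}.$$

The minimum is read as 1 if $Q^\circ(c)=0$. Conditioning on $\mathcal H$ and using (3.12),

$$E\min\{1,\Delta(c^\circ)/Q^\circ(c^\circ)\}\le E\sum_c\Delta(c)+E\|Q^*-Q^\circ\|_1=O(R^{-1}).$$

As $N/R\to0$, the $N$ actual labels and the $N$ ideal labels can be coupled, conditionally on all other variables, so that

$$P(\hat\pi=\pi^\circ)\to1.\tag{3.14}$$

Step (vi). *Convergence to the oracle.* For a probability vector $\pi$ define the quadratic score

$$D(\pi,v)=\sum_t\{\pi(t)-I(t=v)\}^2\in[0,2].$$

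For each $c$, the vector $Q^\circ(\cdot\mid c)$ minimizes $\sum_vQ^\circ(c,v)D(\pi,v)$ over $\pi$. Using (3.12) twice,

$$\begin{aligned}E\,D\{Q^\circ(\cdot\mid c^\circ),V\}&=E\sum_{c,v}Q^\circ(c,v)D\{Q^\circ(\cdot\mid c),v\}+o(1)\\&\le E\sum_{c,v}Q^\circ(c,v)D\{q_R(c),v\}+o(1)\\&=E\,D\{q_R(c^\circ),V\}+o(1).\end{aligned}\tag{3.15}$$

Let $\mathcal G$ be generated by $(Z,w,G,G',U)$. The conditional distribution of $V$ given $\mathcal G$ is $p_R$. So for every $\mathcal G$-measurable $\pi$,

$$E\,D(\pi,V)=E\,D(p_R,V)+E\|\pi-p_R\|_2^2.\tag{3.16}$$

When $G,G'>R$, the ideal imitations use $\xi_i$ only for $i\le0$, and $\zeta_i$ only for $i>R$. These values are coordinates of $Z$, whatever the value of $V$. Hence $Q^\circ(\cdot\mid c^\circ)$ equals a $\mathcal G$-measurable vector on this event, whose probability tends to one. From (3.15), (3.16) and (3.7),

$$E\|Q^\circ(\cdot\mid c^\circ)-p_R\|_2^2\le E\|q_R(c^\circ)-p_R\|_2^2+o(1)\to0.$$

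Also $E\|\pi^\circ-Q^\circ(\cdot\mid c^\circ)\|_2^2\le1/N$. Therefore $E\|\pi^\circ-p\|_2\to0$. Both are probability vectors, so for every $K$,

$$E\|\pi^\circ-p\|_1=2E\sum_t\{p(t)-\pi^\circ(t)\}_+\le2(2K+1)^{1/2}E\|\pi^\circ-p\|_2+2\beta(K).$$

It follows that

$$E\|\pi^\circ-p\|_1\to0.\tag{3.17}$$

Together with (3.14), this proves (a).

Step (vii). *Risk and coverage.* On the event $G,G'>R$, the conditional distribution of $V$ given both $\mathcal G$ and $\pi^\circ$ is still $p_R$. By (3.7), (3.14) and (3.17), any uniformly bounded functions $\chi_n$ therefore satisfy

$$E\,\chi_n(\hat\pi,V)=E\sum_v\chi_n(\hat\pi,v)\,\hat\pi(v)+o(1).\tag{3.18}$$

In the present coordinates $\hat\tau$ is a function of $\hat\pi$ alone. Take $\chi_n(\hat\pi,v)=\ell(|\hat\tau-v|)$. Since $\ell$ is nondecreasing, the sum on the right of (3.18) is $\inf_{a\in\mathbb Z}\sum_v\ell(|a-v|)\hat\pi(v)$. This functional is translation invariant and Lipschitz in $\|\cdot\|_1$, so its expectation tends to $\rho(\ell)$. This proves (b).

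Next let $\chi_n(\hat\pi,v)$ be the probability, given $\hat\pi$, that $v$ is included in $\hat{\mathcal C}$. The sum in (3.18) is then exactly $1-\alpha$, which gives the coverage in (c).

Finally, suppose $\hat\pi$ gives mass at least $1-\alpha/2$ to the points within $K$ of $V$. Whenever a point is added to $\hat{\mathcal C}$, those among them not yet chosen have total mass at least $\alpha/2$. So each point of $\hat{\mathcal C}$ has mass at least $\alpha/(4K+2)$. By (a), for large $K$ and then larger $K'$, the following holds with probability arbitrarily close to one as $n\to\infty$: the supposition is true, and the total mass farther than $K'$ from $V$ is less than $\alpha/(4K+2)$. On that event $\hat{\mathcal C}$ lies within $K'$ of $V$. ∎

### 3.3 *Proof of Theorem* 2.3

Give $u$ the uniform distribution on $\{-K,\dots,K\}$. For large $n$, the sample can be generated from $Z^{\tau+u}$ without knowledge of $u$. In the shift model one adds known constants. In the regime model one adds known constants and supplies the other, independent regimes.

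The maximum risk is therefore at least the Bayes risk based on $Z^{\tau+u}$. In the notation of Step (i) above, with $R=2K+1$, this Bayes risk is

$$E\inf_a\sum_v\ell(|a-v|)\,p_R(v).$$

It does not depend on $n$, and by (3.7) it tends to $\rho(\ell)$ as $K\to\infty$. Equality for $\hat\tau$ follows from Theorem 2.2(b), applied to each of the $2K+1$ displacements. ∎

### 3.4 *Proof of Theorem* 2.4

Write $\langle x\rangle$ for the fractional part of $x$. On $[0,1]$, the function $x\mapsto\delta\langle x_1-x\rangle$ is linear apart from a jump of size $\delta$ at $x_1$. On the other hand, if $x'$ is uniform on $(0,1)$, then

$$s_i=\delta\langle x'-i/n\rangle,\qquad i\in\mathbb Z,\tag{3.19}$$

is a stationary sequence bounded by $\delta$.

*Part* (a). Suppose such tests exist. The stationary laws on $\mathbb R^{\mathbb Z}$ form a Polish space under weak convergence. For such a law $P$, let $a_n(P)$ be the rejection probability when $g\equiv0$ and the errors are the sum of a sequence with law $P$ and independent standard Gaussian white noise. The Gaussian component makes $a_n$ continuous in $P$.

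The closed sets $\{P:a_n(P)\le\frac12\text{ for all }n\ge m\}$, $m\geq1$, cover the space. By Baire's theorem, one of them contains a neighbourhood of some law $P^*$. If $\delta$ is small enough, adding an independent copy of (3.19) to a sequence with law $P^*$ gives a law in that neighbourhood, for every $n$.

Now keep the errors fixed as $P^*$ plus white noise, and take $g(x)=\delta\langle x_1-x\rangle$. We have shown that the rejection probability, averaged over $x_1\in(0,1)$, is at most $\frac12$ for all large $n$. By dominated convergence it cannot tend to one for every $x_1$.

*Part* (b). Take $g(x)=\delta\langle x_1-x\rangle$ and the errors (3.19), with $x_1$ and $x'$ independent and uniform. The data are symmetric in $x_1$ and $x'$. With probability $\frac14$ these points are more than $\frac12$ apart, and then $\check x$ is more than $\frac14$ from at least one of them. By symmetry, the average over $x_1$ of $P(|\check x-x_1|>\frac14)$ is at least $\frac18$.

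*Part* (c). Let $\delta_1=\sqrt2$. Let the errors be independent and rational, with positive probability at every rational and probability $\frac12$ at zero. The laws $P_t$ are mutually singular, so $\rho(\ell)=0$. Suppose that $P(\check\tau=\tau_1)\to1$ for every continuous $g_0$ and every $x_1$. Choose rationals $r_m$ with $|r_m+\sqrt2|\le2^{-m}$.

We construct continuous trends $g^{(m)}$, nested closed intervals $I_m$ of positive length, and increasing primes $n_m$. Start from $g^{(0)}=0$ and $I_0=[\frac14,\frac34]$. With trend $g^{(m-1)}$ and $x_1$ at the centre of $I_{m-1}$, choose $n_m$ so large that $t=\lfloor n_mx_1\rfloor$ satisfies

$$[t/n_m,(t+2)/n_m]\subset I_{m-1},\qquad P(\check\tau=t\mid\epsilon_{t+1}=r_m)\ge\tfrac12.$$

This is possible because the conditioning event has fixed positive probability.

Obtain $g^{(m)}$ by adding to $g^{(m-1)}$ a triangular spike of height $r_m+\sqrt2$ at $(t+1)/n_m$. Make the spike so narrow that it vanishes at all other design points for the sample sizes $n_1,\dots,n_m$. Its centre belongs to none of the earlier designs, since the sample sizes are distinct primes. Take $I_m$ inside the open interval $((t+1)/n_m,(t+2)/n_m)$.

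The functions $g^{(m)}$ converge uniformly to a continuous $g_0$. Let $x_1$ belong to every $I_m$. For this trend and jump point, at sample size $n_m$ we have $\tau_1=t+1$. Given $\epsilon_{t+1}=0$, the data have exactly the conditional distribution used at stage $m$, under which $\check\tau=t$ with probability at least $\frac12$. Hence $P(\check\tau\ne\tau_1)\ge\frac14$ at every sample size $n_m$, a contradiction. ∎
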